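\documentclass[journal,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title{Two-Level Minors in Maximally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform minors of a maximally recoverable code of length $n$ give at most a linear lower bound on its field size. We study minors with a single proper nonempty cyclic flat and show that they force polynomial bounds of arbitrarily high degree, already in fixed dimension. For every $s$ there are a dimension and a locality, both $\exp(O(s^4\log s))$, for which every linear maximally recoverable code with two repair sets needs a field of size $\Omega(n^s)$ as the local distance grows. The same bound holds for growing locality if the numbers of local and global parities are sufficiently large constants. The proof uses additive combinatorics and applies to every finite field. We also give alphabet bounds that require neither linearity nor more than one local parity. For a fixed number $h\geq3$ of global parities, they are superlinear in the locality even with two repair sets.
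\end{abstract}

\section{Introduction}

A distributed storage system has to repair frequent small failures cheaply and still survive rare large ones. \emph{Locally recoverable codes} (LRCs) \cite{gopalan12} do so by combining short local parity checks with a few global ones. Such a code is \emph{maximally recoverable} (an MR-LRC, or partial MDS code) if it corrects every erasure pattern that its layout permits \cite{chen07,blaum13}.

We consider codes of length $n$ and dimension $k$ whose coordinates are split into $g\geq2$ \emph{repair sets} $R_1,\dots,R_g$ of size $r+\delta-1$. In an $(n,k,r,\delta)$ MR-LRC, the restriction to each $R_i$ is a maximum distance separable (MDS) code of dimension $r$, and any $k$ coordinates with at most $r$ in each $R_i$ determine the codeword. There are $a=\delta-1$ local parities per repair set and $h=gr-k$ global parities. Codes are linear over $\F_q$, except in Section~\ref{section:nonlinear}.

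General constructions achieve $q=O(\max\{g,r+a\})^{\min\{r,h\}}$ \cite{martinez19,gopi22,cai22}. The exponent can be lowered when $g$ and $a$ are small \cite{dhar23}, but it remains linear in $h$. The main question is whether a growing exponent is necessary; see \cite{brakensiek26} for a survey.

Grezet, Westerb\"ack, Freij-Hollanti, and Hollanti \cite{grezet19}, extending an argument of \cite{gopalan14}, approached this question through matroid minors. They determined the uniform minors of an MR-LRC, which yield bounds at most linear in $n$. Gopi, Guruswami, and Yekhanin \cite{gopi20} proved for fixed $a$ and $h$ that
\[
q=\Omega\big(n(r+a)^{\beta}\big),\qquad \beta=\frac{\min\{a,h-2\lceil h/g\rceil\}}{\lceil h/g\rceil}.
\]
The exponent of $n$ obtained in this way never exceeds $g-1$. In particular, the bound is at most linear for $g=2$, a gap emphasized in \cite{dhar23}. The case $g=2$ is also an instance of the representation problem for bi-uniform matroids, for which Ball, Padr\'o, Weiner, and Xing \cite{ball13} gave a linear lower bound. The closest result to ours is due to Shi, Qiu, and Fang \cite{shi26}. They proved $q=\Omega(n^{2-2/k})$ for unit-memory maximum distance profile (MDP) convolutional codes of fixed dimension $k$, by counting incidences in the same configuration that we study here.

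In this paper, we return to the method of minors and use a matroid with two levels: $N$ generic points in a space of dimension $2d$, together with $N$ generic points in a subspace of dimension $d$. We show that it needs a field of size $N^{\Omega((\log d)^{1/5})}$. Consequently (Theorem~\ref{thm:main}), there is an absolute constant $C$ such that, for every integer $s\geq2$,
\[
\min\{r,k-r,h,a\}\geq e^{Cs^4\log s}
\quad\Longrightarrow\quad
q>\max\{a,\min\{k-r,r/2\}\}^{s}.
\]
Thus the exponent is unbounded for two repair sets, and neither the dimension nor the number of global parities has to grow with $n$. The constants involved are far beyond practical parameters, and this result says nothing about $\delta=2$.

Uniform minors have the advantage of bounding the alphabet of nonlinear codes as well. Our second result (Theorem~\ref{thm:nonlinear}) gives stronger bounds in that generality, for every $\delta\geq2$ and $2\leq h\leq r$. For fixed $a$ and $h$, it rules out alphabets of linear size in the two cases left open in \cite{gopi20}, namely $g=2$ with $h\geq3$, and $(g,h,a)=(3,4,1)$.

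\section{Preliminaries}
\label{section:preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\spn{X}$ for the span of a set of vectors. For matroids we follow \cite{oxley11}. A matroid is given by its rank function $\rho$, and the contraction $M/X$ has rank function $Y\mapsto\rho(Y\cup X)-\rho(X)$. If $M$ is representable over $\F_q$, then so are its minors and its dual $M^*$. The columns of a generator matrix of an $(n,k,r,\delta)$ MR-LRC represent the \emph{MR matroid}, whose rank function is
\begin{equation}
\label{eq:mr}
\rho(X)=\min\Big\{k,\ \sum_{i=1}^g\min\{r,|X\cap R_i|\}\Big\}.
\end{equation}

\begin{definition}
For $N\geq2d$, the \emph{two-level matroid} $H_N^d$ has as its ground set the union of two disjoint sets $A$ and $B$ of size $N$, and
\[
\rho(X)=\min\big\{2d,\ |X\cap A|+\min\{d,|X\cap B|\}\big\}.
\]
\end{definition}

Let $f$ be a real function on a finite vector space $Z$. We put $f(X)=\sum_{x\in X}f(x)$ and $\|f\|^2=\sum_xf(x)^2$. For a subspace $F$, the function $f_F$ on $Z/F$ assigns to a coset $X$ the value $f(X)$. For an additive character $\chi$, let $\hat f(\chi)=\sum_xf(x)\chi(x)$. If $\E_\chi$ denotes the average over all characters, then $\E_\chi\hat f=f(0)$ and $\E_\chi|\hat f|^2=\|f\|^2$, and the transform of a convolution is the product of the transforms.

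The \emph{additive energy} $\En(X,Y)$ is the number of solutions of $x+y=x'+y'$ with $x,x'\in X$ and $y,y'\in Y$. By the Cauchy--Schwarz inequality, $\En(X,Y)^2\leq\En(X,X)\En(Y,Y)$. We need the Balog--Szemer\'edi--Gowers theorem and the Pl\"unnecke--Ruzsa inequality. In this section and the next, constants implied by $O(\cdot)$ are absolute.

\begin{theorem}[see {\cite[Chapters 2 and 6]{tao06}}]
\label{thm:additive}
Let $X$ be a finite nonempty subset of an abelian group, and let $K\geq2$.
\begin{enumerate}
\item If $\En(X,X)\geq|X|^3/K$, then some $Y\subseteq X$ satisfies $|Y|\geq K^{-O(1)}|X|$ and $|Y+Y|\leq K^{O(1)}|Y|$.
\item If $|X+X|\leq K|X|$, then the $j$-fold sumset of $X$ has at most $K^j|X|$ elements.
\end{enumerate}
\end{theorem}

The idea that three small projections force additive structure is familiar from projection theorems such as \cite{bourgain10}. We use it in the following form.

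\begin{lemma}
\label{lemma:three}
Let $E_1,E_2,E_3$ be pairwise complementary subspaces of a finite vector space, and let $K\geq2$ and $D\geq1$. Suppose that $|X|\geq D/K$ and that $X$ meets at most $K\sqrt D$ cosets of each $E_i$. Then some $Y\subseteq X$ satisfies $|Y|\geq K^{-O(1)}D$ and $|Y+Y|\leq K^{O(1)}D$.
\end{lemma}

\begin{proof}
Decompose the points of $X$ along $E_1\oplus E_2$. Let $X_2$ be the set of second components, and let $X_1$ be the set of first components that occur at least $|X|/(2K\sqrt D)$ times. Both sets have at most $K\sqrt D$ elements, and $X_1+X_2$ contains at least half of $X$. In particular, $|X_1|\geq\sqrt D/(2K^2)$.

Let $\pi$ be the quotient map by $E_3$, which is injective on $E_1$ and on $E_2$. At least $|X|/2$ pairs in $\pi X_1\times\pi X_2$ have their sum in $\pi X$, so
\[
\En(\pi X_1,\pi X_2)\geq\frac{|X|^2}{4|\pi X|}\geq\frac{D^{3/2}}{4K^3}.
\]
Since $\En(X_2,X_2)\leq|X_2|^3$, we get $\En(X_1,X_1)\geq K^{-O(1)}|X_1|^3$. Theorem~\ref{thm:additive} gives $Y_1\subseteq X_1$ with $|Y_1|\geq K^{-O(1)}\sqrt D$ and $|Y_1+Y_1|\leq K^{O(1)}\sqrt D$.

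By the definition of $X_1$, at least $K^{-O(1)}D$ points of $X$ have their first component in $Y_1$. Repeat the argument for these points, with $E_1$ and $E_2$ interchanged, to obtain $Y_2\subseteq E_2$. Then $Y=X\cap(Y_1+Y_2)$ has at least $K^{-O(1)}D$ points, and $|Y+Y|\leq|Y_1+Y_1|\,|Y_2+Y_2|\leq K^{O(1)}D$.
\end{proof}

\section{Two-level minors and a lower bound on $q$}
\label{section:main}

We first locate two-level matroids inside an MR matroid and its dual.

\begin{proposition}
\label{prop:minor}
Let $M$ be an MR matroid with $g\geq2$, and let $d\geq1$ be an integer with $3d\leq\min\{r,k-r,h,a\}$. Then $M$ has an $H_a^d$ minor, and $M^*$ has an $H_{a^*}^d$ minor with $a^*=\min\{k-r,r-d\}$.
\end{proposition}

\begin{proof}
For the first claim we use only that $d\leq\min\{r/2,k-r,h,a/2\}$. Since $r-d\leq k-2d\leq gr-3d$, there is a set $X$ of size $k-2d$ with exactly $r-d$ elements in $R_2$, at most $r-2d$ in $R_1$, and at most $r$ in every other repair set. Choose $A\subseteq R_1-X$ and $B\subseteq R_2-X$ of size $a$. By \eqref{eq:mr}, the restriction of $M/X$ to $A\cup B$ is $H_a^d$.

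For the second claim, put $k'=\min\{k,2r-d\}$ and $h'=2r-k'\geq d$. We have $k-k'\leq(g-2)r$. Contract an independent set of $k-k'$ elements outside $R_1\cup R_2$ and restrict to $R_1\cup R_2$. This gives an MR matroid of rank $k'$ with two repair sets. The complements of its bases are the sets of size $2a+h'$ with at most $a+h'$ elements in each repair set. Its dual is therefore an MR matroid with dimension $2a+h'$, locality $a+h'$, $h'$ global parities, and $r-h'=a^*\geq2d$ local parities. The first claim applies to this dual.
\end{proof}

We now bound the field size of a two-level matroid. Fix an integer $s\geq2$ and set
\begin{equation}
\label{eq:parameters}
L=2s+2,\qquad \varepsilon=\frac1{C_0L^3},\qquad \ell=\frac{8s^2L}{\varepsilon},\qquad d=\ell^{s/\varepsilon},
\end{equation}
where the integer $C_0$ is a sufficiently large absolute constant. Until the end of the proof of Proposition~\ref{prop:increment}, we assume that
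\begin{equation}
\label{eq:assumption}
N\geq d^7,\qquad q\leq N^s,\qquad H_{dN}^d\text{ is represented over }\F_q.
\end{equation}
This will lead to a contradiction.

We identify the elements of $A\cup B$ with their vectors in $\F_q^{2d}$ and put $W=\spn B$. For $T\subseteq A$, the intersection $\spn T\cap W$ is nonzero exactly when $|T|>d$. Split $B$ into parts $B_1,\dots,B_d$ of size $N$. A \emph{transversal} of $I\subseteq[d]$ consists of one vector from each $B_i$ with $i\in I$. Random transversals are uniform.

\begin{definition}
For $1\leq t\leq d$, a \emph{$t$-distribution} is the law of a random nonzero vector $v\in W$ that can be coupled with a uniformly random $(d+t)$-subset $T\subseteq A$ so that $v\in\spn T$. We put
\[
\kappa(t)=\max_\mu\E_F\|\mu_F\|^2,
\]
where $\mu$ ranges over the $t$-distributions and $F$ is spanned by a random transversal of $\{t+1,\dots,d\}$.
\end{definition}

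The $t$-distributions form a nonempty compact set, and $q^{-t}\leq\kappa(t)\leq1$. A $t$-distribution is also an $m$-distribution for $t\leq m\leq d$, because $T$ can be enlarged at random.

The plan is to show that the rate $-t^{-1}\log_N\kappa(t)$ drops by $\varepsilon$ whenever $t$ is multiplied by $\ell$. If it did not, an optimal distribution would put substantial mass on a set of small doubling. We then show that the difference of two samples with nearly the same $T$ can be a nonzero vector in a low-dimensional flat of $B$, which the matroid forbids. The next lemma constructs these differences.

\begin{lemma}
\label{lemma:difference}
Let $4t\leq b\leq m\leq d$ and let $\mu$ be a $t$-distribution. There is a function $\nu\geq0$ on $W$ such that
\begin{enumerate}
\item $\nu$ is bounded pointwise by an $m$-distribution,
\item $\nu$ vanishes on the span of any $d-b$ elements of $B$,
\item $\hat\nu$ is real and $\hat\nu\geq|\hat\mu|^2-N^{-b/4}$.
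\end{enumerate}
\end{lemma}

\begin{proof}
Choose a uniform set $T_0\subseteq A$ of size $d+2t-b$. Extend it twice, independently and uniformly, to sets $T$ and $T'$ of size $d+t$. Using the coupling that defines $\mu$, draw $v$ given $T$ and, independently, $v'$ given $T'$. Let $\nu(x)=\Pr[v-v'=x]$ for $x\neq0$, and let $\nu(0)=0$.

We have $v-v'\in\spn{T\cup T'}$ and $|T\cup T'|\leq d+b$. The union of $T\cup T'$ with any $d-b$ elements of $B$ is independent, which proves 2). By symmetry, a random extension of $T\cup T'$ to a set of size $d+m$ is uniform. Hence the vector that equals $v-v'$ if $v\neq v'$, and $v$ otherwise, follows an $m$-distribution. This proves 1).

Given $T_0$, the vectors $v$ and $v'$ are independent and identically distributed. Therefore
\[
\hat\nu(\chi)+\Pr[v=v']=\E_{T_0}\big|\E[\chi(v)\mid T_0]\big|^2\geq|\hat\mu(\chi)|^2.
\]
If $v=v'$, then $v\in\spn{T\cap T'}$, since $T\cup T'$ is independent. This forces $|T\cap T'|>d$, so the two extensions share more than $b-2t\geq b/2$ elements outside $T_0$. By a union bound, this has probability at most $(b^2/N)^{b/2}\leq N^{-b/4}$.
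\end{proof}

The next lemma lets us pass from a small quotient of $W$ to a larger one. It is an inequality of Brascamp--Lieb type. Related inequalities were used for list recovery in \cite{brakensiek25}.

\begin{lemma}
\label{lemma:moment}
Let $Z$ be an $\F_q$-space of dimension $jt\leq d$. Suppose that we are given $(j-1)t$ disjoint sets of $N$ vectors in $Z$, and that any $jt$ of all these vectors are independent. Let $F$ be spanned by one random vector from each set. For any probability distribution $\mu$ on $Z$, the function $w(x)=\E_F\,\mu(x+F)$ satisfies
\[
\sum_{x\in Z}w(x)^{j+2s}\leq3.
\]
\end{lemma}

\begin{proof}
Take independent copies $F_1,\dots,F_{j+2s}$ of $F$. Let $E_0=Z$, $E_i=E_{i-1}\cap F_i$, and $u=\dim E_{j+2s}$. The nonempty fibres of the map $x\mapsto(x+F_i)_i$ have size $q^u$, so $\sum_x\prod_i\mu(x+F_i)\leq q^u$. It suffices to show that $\E q^u\leq3$.

Reveal the generators one at a time. Call a generator of $F_i$ \emph{wasted} if $E_{i-1}$ and the earlier generators of $F_i$ span a proper subspace that contains it. A proper subspace contains fewer than $d$ of the given vectors. Hence each generator is wasted with conditional probability at most $d/N$.

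Let $f_i$ be the number of wasted generators of $F_i$. If $E_{i-1}+F_i=Z$, then $\dim E_i=\dim E_{i-1}-t$, and this happens at most $j$ times. Otherwise, every generator that is not wasted raises the dimension of the span, so $f_i=\dim E_i\geq u$. Thus $\sum_if_i\geq2su$. There are at most $2d^2$ generators in total, and so
\[
\E q^u\leq\E N^{\frac12\sum_if_i}\leq\big(1+d/\sqrt N\big)^{2d^2}\leq3.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:increment}
Assume \eqref{eq:assumption}, and let $m=\ell t\leq d$. Then $\kappa(m)>N^{\varepsilon m}\kappa(t)^\ell$.
\end{proposition}

\begin{proof}
Put $\alpha=\kappa(t)$, $D=\alpha^{-\ell}$, $K=N^{\varepsilon m}$, and $b=m/L$. Both $b$ and $m/2$ are multiples of $t$, and $b\geq4t$. By \eqref{eq:parameters} and \eqref{eq:assumption}, we have $K\geq q^{8sLt}\geq\alpha^{-8sL}$ and $K\geq\ell^{7sm}$. It follows that
\begin{equation}
\label{eq:K}
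K\geq\max\big\{q^{8st},\ 2^m,\ 3\cdot8^{\ell+2s}\alpha^{-2s},\ (16/\alpha)^3\big\}.
\end{equation}
Suppose, for a contradiction, that $\kappa(m)\leq K/D$. Let $\mu$ attain $\kappa(t)$, and let $\nu$ be given by Lemma~\ref{lemma:difference}.

\emph{Step 1: choosing a quotient.}
Let $F$ and $F'$ be spanned by independent random transversals of $\{m+1,\dots,d\}$ and $J=\{t+1,\dots,m\}$, respectively. The quantity $\E_{F'}\|\mu_{F+F'}\|^2$ lies in $[0,1]$ and has mean $\alpha$, so it is at least $\alpha/2$ with probability at least $\alpha/2$. The quantity $\|\mu_F\|^2+\|\nu_F\|^2$ has mean at most $2\kappa(m)\leq 2K/D$, so it exceeds $8K/(\alpha D)$ with probability at most $\alpha/4$. Fix $F$ for which the first quantity is at least $\alpha/2$ and the second is at most $8K/(\alpha D)$.

From now on we work in $Z=W/F$ and write $\mu,\nu$ for $\mu_F,\nu_F$. The space $Z$ has dimension $m$, and any $m$ elements of $B_1\cup\dots\cup B_m$ form a basis of it. With $w(x)=\E_{F'}\mu(x+F')$, we have
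\begin{equation}
\label{eq:norms}
\sum_x\mu(x)w(x)\geq\alpha/2,\qquad \|\mu\|^2+\|\nu\|^2\leq K^2/D.
\end{equation}
The function $\nu$ vanishes on the span of any $m-b$ elements of $B_1\cup\dots\cup B_m$, and part 3) of Lemma~\ref{lemma:difference} holds for the characters of $Z$.

Let $I\subseteq J$ have size divisible by $t$, and let $R$ be a transversal of $I$. Define $w_R$ in the same way as $w$, conditioning the transversal of $J$ to contain $R$. The set $G_R=\{x:w_R(x)\geq\alpha/8\}$ is a union of cosets of $\spn R$. Apply Lemma~\ref{lemma:moment} in $Z/\spn R$ with $j=\ell-|I|/t$. The number of these cosets is at most
\begin{equation}
\label{eq:cosets}
3(8/\alpha)^{j+2s}\leq KD^{1-|I|/m}.
\end{equation}
In particular, taking $I=\emptyset$ shows that $\{x:w(x)\geq\alpha/4\}$ has at most $KD$ elements. By \eqref{eq:norms}, this set has $\mu$-measure at least $\alpha/4$. Hence
\[
G=\{x:\ w(x)\geq\alpha/4,\ \ \mu(x)\geq1/(K^2D)\}
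\]
has measure at least $\alpha/4-1/K\geq1/K$, and $|G|\geq\mu(G)^2/\|\mu\|^2\geq D/K^4$. Since $w=\E_Rw_R$ and $w_R\leq1$, we also have
\begin{equation}
\label{eq:often}
\Pr_R[x\in G_R]\geq\alpha/8\qquad\text{for all }x\in G.
\end{equation}

\emph{Step 2: a set of small doubling.}
Take $I\subseteq J$ of size $m/2$ and three independent random transversals $S_1,S_2,S_3$ of $I$. Let $X=G\cap G_{S_1}\cap G_{S_2}\cap G_{S_3}$. By \eqref{eq:often}, $\E|X|\geq(\alpha/8)^3|G|$. Call an index of $I$ bad if two of the transversals agree there. The probability of having at least $8st$ bad indices is at most
\[
(3m/N)^{8st}\leq N^{-4st}\leq\tfrac12(\alpha/8)^3.
\]
We can therefore fix a choice with fewer than $8st$ bad indices and $|X|\geq\frac12(\alpha/8)^3|G|\geq D/K^5$.

Keep $X$ fixed and alter the transversals at the bad indices so that they become disjoint. Their new spans $E_1,E_2,E_3$ are pairwise complementary. A coset of the original $\spn{S_i}$ meets at most $q^{8st}\leq K$ cosets of $E_i$. By \eqref{eq:cosets}, $X$ meets at most $K^2\sqrt D$ cosets of each $E_i$. Lemma~\ref{lemma:three} now gives $Y\subseteq G$ with
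\begin{equation}
\label{eq:Y}
|Y|\geq K^{-O(1)}D,\qquad |Y+Y|\leq K^{O(1)}D,\qquad \mu(Y)\geq K^{-O(1)},
\end{equation}
where the last bound follows from the first and the definition of $G$.

\emph{Step 3: a distribution on the flats of $B$.}
Choose disjoint sets $I_1,\dots,I_{L-1}\subseteq J$ of size $b$. Let $\RR_i$ be the family of transversals $R$ of $I_i$ with $|Y\cap G_R|\geq\alpha|Y|/16$. By \eqref{eq:often}, it contains a fraction at least $\alpha/16\geq1/K$ of all transversals of $I_i$. For $R\in\RR_i$, the bounds \eqref{eq:cosets} and \eqref{eq:Y} give a coset of $\spn R$ that contains at least $K^{-O(1)}D^{1/L}$ points of $Y$. Let $\phi_R$ be the uniform distribution on these points, and let $\sigma_R$ be the law of the difference of two independent samples from $\phi_R$. Then $\sigma_R$ is supported on $\spn R$, and
\begin{equation}
\label{eq:flat}
\hat\sigma_R=|\hat\phi_R|^2\geq0,\qquad \max_x\sigma_R(x)\leq K^{O(1)}D^{-1/L}.
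\end{equation}
Put $\sigma_i=\E_{R\in\RR_i}\sigma_R$ and $\sigma=\sigma_1*\dots*\sigma_{L-1}$. This distribution is symmetric and is supported on spans of $m-b$ elements of $B_1\cup\dots\cup B_m$. Hence
\begin{equation}
\label{eq:orthogonal}
\E_\chi\hat\nu\hat\sigma=\sum_x\nu(x)\sigma(x)=0.
\end{equation}

We need two estimates for $\sigma$. For any $S_i\in\RR_i$, the distribution $\mu*\phi_{S_1}*\dots*\phi_{S_{L-1}}$ gives mass at least $\mu(Y)$ to the $L$-fold sumset of $Y$. By \eqref{eq:Y} and Theorem~\ref{thm:additive}, this sumset has at most $K^{O(L)}D$ elements, so the distribution has squared norm at least $K^{-O(L)}/D$. Averaging over the $S_i$ gives the first estimate,
\begin{equation}
\label{eq:lower}
\E_\chi|\hat\mu|^2\hat\sigma\geq K^{-O(L)}/D.
\end{equation}

For the second, fix $i_0\in[L-1]$ and let $i$ range over the other $L-2=2s$ indices. Then
\[
\E_\chi\prod_{i\neq i_0}\hat\sigma_i^2=\Pr\Big[\sum_{i\neq i_0}(z_i+z_i')=0\Big],
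\]
where $S_i,S_i'\in\RR_i$ are independent and uniform, and $z_i,z_i'$ are drawn independently from $\sigma_{S_i},\sigma_{S_i'}$. Condition on the transversals and put $f_i=|S_i\cap S_i'|$. Let $i_1,i_2$ be the indices of the two smallest $f_i$, so that $s(f_{i_1}+f_{i_2})\leq\sum_if_i$. Condition also on $z_i'$ for $i\neq i_1,i_2$.

There remain $L$ variables. Their transversals have total size $m$, and their union is an independent set of size $m-f_{i_1}-f_{i_2}$. The equation therefore has at most $q^{f_{i_1}+f_{i_2}}\leq N^{\sum_if_i}$ solutions. By \eqref{eq:flat}, each has probability at most $K^{O(L)}/D$. If all transversals were allowed, we would have $\E N^{\sum_if_i}=(2-1/N)^{2sb}\leq2^m\leq K$. Restricting to the families $\RR_i$ multiplies this bound by at most $K^{2L}$. Thus
\[
\E_\chi\prod_{i\neq i_0}\hat\sigma_i^2\leq K^{O(L)}/D.
\]
The geometric mean of these products over $i_0$ is $\hat\sigma^p$, where $p=2(L-2)/(L-1)\in(1,2)$. H\"older's inequality gives
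\begin{equation}
\label{eq:upper}
\E_\chi\hat\sigma^p\leq K^{O(L)}/D.
\end{equation}

\emph{Step 4: the contradiction.}
Let $\psi=\max\{|\hat\mu|^2-\hat\nu,0\}$. We have $\psi\leq N^{-b/4}$ by Lemma~\ref{lemma:difference}. Also $\psi\leq|\hat\mu|+|\hat\nu|$, so $\E_\chi\psi^2\leq2K^2/D$ by \eqref{eq:norms}. The exponent $p'$ conjugate to $p$ satisfies $1-2/p'=1/(L-2)$. By \eqref{eq:orthogonal}, H\"older's inequality, and \eqref{eq:upper},
\begin{align*}
\E_\chi|\hat\mu|^2\hat\sigma\leq\E_\chi\psi\hat\sigma
&\leq(\max\psi)^{1-2/p'}\big(\E_\chi\psi^2\big)^{1/p'}\big(\E_\chi\hat\sigma^p\big)^{1/p}\\
&\leq N^{-m/(4L^2)}K^{O(L)}/D.
\end{align*}
Since $N^{m/(4L^2)}=K^{C_0L/4}$, comparison with \eqref{eq:lower} yields $K^{C_0L/4}\leq K^{O(L)}$. The implied constant does not depend on $C_0$, so this is false for a sufficiently large $C_0$.
\end{proof}

\begin{theorem}
\label{thm:twolevel}
There is an absolute constant $C$ such that the following holds for every integer $s\geq2$. If $d\geq e^{Cs^4\log s}$, $N\geq2d$, and $H_N^d$ is representable over $\F_q$, then $q>N^s$.
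\end{theorem}

\begin{proof}
We first show that \eqref{eq:assumption} is impossible for the parameters \eqref{eq:parameters}. The rate $\theta(t)=-t^{-1}\log_N\kappa(t)$ lies in $[0,s]$. Proposition~\ref{prop:increment} states that $\theta(\ell t)<\theta(t)-\varepsilon$. Starting from $t=1$ and applying this $s/\varepsilon$ times gives a negative rate.

Now let $d$ and $N$ be as in the theorem. Let $d_0$ be the value that \eqref{eq:parameters} assigns to $d$ when $s$ is replaced by $2s$. Then $\log d_0=O(s^4\log s)$, so $d\geq d_0^{14}$ for a suitable $C$. Put $N_0=\lfloor N/(2d_0)\rfloor$, and note that $N_0\geq\sqrt N\geq d_0^7$. Contracting $d-d_0$ elements from each level of $H_N^d$ and deleting further elements gives $H_{d_0N_0}^{d_0}$. Hence $q>N_0^{2s}\geq N^s$.
\end{proof}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds for every integer $s\geq2$. Any linear $(n,k,r,\delta)$ MR-LRC over $\F_q$ with $g\geq2$ and $\min\{r,k-r,h,\delta-1\}\geq e^{Cs^4\log s}$ satisfies
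\[
q>\max\big\{\delta-1,\ \min\{k-r,r/2\}\big\}^{s}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:minor} with $d=\lfloor\min\{r,k-r,h,a\}/3\rfloor$, and note that $r-d\geq r/2$. Both two-level matroids are representable over $\F_q$. After enlarging $C$, Theorem~\ref{thm:twolevel} applies to each of them.
\end{proof}

Fix $g\geq2$. Under its hypothesis, the theorem gives $q=\Omega(n^s)$ at low rate, where $k$ and $r$ are fixed and $\delta$ grows. It gives the same bound at high rate, where $\delta$ and $h$ are fixed and $r$ grows. If $r$, $k-r$, $h$, and $\delta$ are all $n^{\Omega(1)}$, then $s$ can be taken of order $(\log n)^{1/5}$, and $q\geq\exp(\Omega((\log n)^{6/5}))$.

Theorem~\ref{thm:twolevel} also applies outside storage. First, consider the hierarchical access structure \cite{simmons88,tassa07} with $N-1$ senior and $N$ junior participants, in which any $d$ seniors or any $2d$ participants can recover the secret. It is the port of $H_N^d$ at an element of $B$. A connected matroid is determined by its port \cite{oxley11}, so a linear scheme whose secret and shares are single field elements represents $H_N^d$. Its field must have size $N^{\Omega((\log d)^{1/5})}$. Second, the first sliding generator matrix of an $(n,k,k)$ MDP convolutional code with $n>2k$ represents $H_n^k$ (see \cite[Section II]{shi26}). For large $k$, the exponent $2-2/k$ of \cite{shi26} therefore improves to $\Omega((\log k)^{1/5})$.

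\section{A lower bound without linearity}
\label{section:nonlinear}

Let $\Sigma$ be any alphabet of size $q\geq2$. We call $\CC\subseteq\Sigma^n$ an MR-LRC if its restriction to every set $X$ has exactly $q^{\rho(X)}$ words, with $\rho$ as in \eqref{eq:mr}. In other words, $\CC$ is an almost affine code \cite{simonis98} whose matroid is the MR matroid. The arguments of \cite{gopi20,shi26} count points and hyperplanes, which are not available here. We carry out the corresponding second-moment computations with averaging operators.

\begin{theorem}
\label{thm:nonlinear}
Let $\CC$ be an MR-LRC, not necessarily linear, with $g\geq2$, $\delta\geq2$, and $2\leq h\leq r$. Put $y=\min\{\delta,h-1\}$. Then
\[
q^h\geq\binom ry\binom r{h-1}\qquad\text{and}\qquad q\geq\Big(\frac g{2h}-1\Big)\binom ry.
\]
\end{theorem}

\begin{proof}
Let $\CC_i$ be the restriction of $\CC$ to $R_i$. Then $\CC$ has density $q^{-h}$ in $\Omega=\CC_1\times\dots\times\CC_g$. Give the real functions on $\Omega$ the inner product $(f,f')=|\CC|^{-1}\sum_xf(x)f'(x)$ and the associated norm. Let $\phi$ be the indicator of $\CC$ and put $\phi_0=\phi-q^{-h}$. Then $\|\phi\|=1$, the function $\phi_0$ is orthogonal to the constants, and $\|\phi-\phi_0\|^2=q^{-h}$.

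For $T\subseteq R_i$ with $|T|\geq a$, let $P_T$ be the orthogonal projection that averages over the $q^{|T|-a}$ words of $\Omega$ agreeing with a given word outside $T$. Operators that belong to different repair sets commute. If $T,T'\subseteq R_i$ share at least $a$ elements, then $P_TP_{T'}=P_{T\cup T'}$, because deleting $a$ common coordinates identifies $\CC_i$ with $\Sigma^r$.

Take such sets $T_1,\dots,T_j$ in distinct repair sets, and let $u=\sum_i(|T_i|-a)$. If $u\leq h$, then by \eqref{eq:mr} no two codewords agree outside $\bigcup_iT_i$. If $u=h$, each class of words that agree there has size $q^h$, and so it contains exactly one codeword. It follows that
\begin{equation}
\label{eq:kill}
P_{T_1}\cdots P_{T_j}\phi_0=0\qquad\text{if }u\geq h.
\end{equation}

Let $\TT_i$ consist of $Q=\binom ry$ subsets of $R_i$ of size $a+1$, all containing a fixed set of size $a+1-y$. For $T\in\TT_i$ we have $(P_T\phi,\phi)=\|P_T\phi\|^2=1/q$. For distinct $T,T'\in\TT_i$, the number $(P_T\phi,P_{T'}\phi)$ is the probability of ending in $\CC$ when a random codeword is resampled on $T$ and then on $T'$. Since $|T\cup T'|\leq a+h$, this requires the last word to equal the first. The middle word then differs from them only on $T\cap T'$, which has size at most $a$, so all three words are equal. Thus $(P_T\phi,P_{T'}\phi)=1/q^2$.

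The function $f=\frac qQ\sum_{T\in\TT_i}P_T\phi$ therefore satisfies $(f,\phi)=1$ and $\|f\|^2=1+(q-1)/Q$. Let $\Pi_i$ be the orthogonal projection onto the sum of the ranges of the $P_T$ with $T\in\TT_i$. It fixes the constants and acts on the $i$th factor only. Its range contains $f$, so
\begin{equation}
\label{eq:large}
\|\Pi_i\phi\|^2\geq\frac Q{Q+q-1}.
\end{equation}

For the first bound, consider the $\binom r{h-1}$ sets $S\subseteq R_2$ of size $a+h-1$ that contain a fixed set of size $a$. By \eqref{eq:kill}, the functions $P_S\phi_0$ are pairwise orthogonal and lie in the kernel of $\Pi_1$. Moreover, $(P_S\phi_0,\phi_0)=\|P_S\phi_0\|^2=q^{1-h}-q^{-h}$. Bessel's inequality and \eqref{eq:large} give
\[
\binom r{h-1}\frac{q-1}{q^h}\leq\|\phi_0-\Pi_1\phi_0\|^2=1-\|\Pi_1\phi\|^2\leq\frac{q-1}Q.
\]

For the second bound, \eqref{eq:kill} shows that the product of any $h$ distinct $\Pi_i$ annihilates $\phi_0$. The $\Pi_i$ commute, and expanding $\phi_0$ in a common orthonormal eigenbasis gives $\sum_i\|\Pi_i\phi_0\|^2\leq h-1$. On the other hand, $Q/(Q+q-1)\geq1/q\geq2q^{-h}$, so
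\[
\|\Pi_i\phi_0\|^2=\|\Pi_i\phi\|^2-q^{-h}\geq\frac Q{2(Q+q)}.
\]
Hence $gQ\leq2h(Q+q)$.
\end{proof}

For $\delta=2$ and fixed $h\geq3$, the first bound reads $q=\Omega(r^{1+1/h})$. For fixed $h\leq\delta+1$, $\delta=O(r)$, and $g=\Theta(r)$, the second reads $q=\Omega(r^h)$. In the latter range, the linear codes of \cite{gopi22,cai22} are thus optimal up to a constant factor among all MR-LRCs.

\section{Conclusion}

We showed that minors with one proper nonempty cyclic flat force the field size exponent of linear MR-LRCs to be unbounded. This holds with two repair sets and fixed dimension, provided that $r$, $k-r$, $h$, and $\delta$ are all large. We also obtained superlinear bounds over arbitrary alphabets. The true exponent for $H_N^d$ lies between $\Omega((\log d)^{1/5})$ and $O(d)$, and determining it remains open. Our argument does not decide whether the exponent is unbounded for two repair sets with $\delta=2$, or whether Theorem~\ref{thm:main} extends to nonlinear codes.

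\end{document}
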